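# How Many Restarts Does Frictionless Momentum Need? Sharp Bounds on Quadratics and Acceleration Near Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\ddot X=-\nabla f(X)$ with gradient restarting, and the corresponding Nesterov iteration with momentum 1. On a strongly convex quadratic with condition number $\kappa$, every restart at least halves $\|\nabla f\|^2$. In continuous time, the exact worst-case asymptotic ratio of objective gaps per restart is $\cos^2\frac{\pi}{1+\min(\sqrt\kappa,3)}$, and the sharp bound on the time between restarts is $\pi/\sqrt\mu$. With step size $1/L$, the iteration reduces $\|\nabla f\|^2$ on a quadratic by a factor $\epsilon$ within $\pi\sqrt\kappa\lceil\log_2(1/\epsilon)\rceil$ steps, without knowing $\mu$. Acceleration persists near a nondegenerate minimizer of a convex $C^2$ function, in a neighborhood that does not depend on $L$. It also holds asymptotically for nondegenerate LASSO-type problems.

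## 1 Introduction

The report [1] studies the frictionless system

$$\ddot X=-\nabla f(X),\qquad \dot X\text{ is reset to }0\text{ when }\langle\nabla f(X),\dot X\rangle\text{ becomes positive},\tag{1}$$

together with a discrete algorithm modeled on it. It shows that each restart multiplies the objective gap by at most $1-\Theta(1/\kappa)$, where $\kappa=L/\mu$. A single run really can be this poor. We ask whether it can be *repeated*: does the number of restarts needed per digit of accuracy grow with $\kappa$? For steepest descent with exact line search, which also stops at the first minimum along a path, it does.

For (1) on quadratics the answer is no. The worst asymptotic ratio per restart grows until $\kappa=9$ and then stays at exactly $1/2$.

After the Backgrounds section, the continuous case analysis proves this and finds the sharp bound on the restart time. The discrete case analysis shows that the algorithm of [1] obeys the same two bounds on quadratics, for every step size $s\le1/L$, and is therefore accelerated. Both sections end with an extension to convex functions whose Hessian varies by at most a small absolute multiple of $\mu$. We then apply the results to test problems of [1], under nondegeneracy assumptions. We do not claim global acceleration for arbitrary strongly convex functions.

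## 2 Backgrounds

### 2.1 Adaptive restarting

O'Donoghue and Candès [2] introduced gradient restarting for Nesterov's method and supported it by an approximate analysis on quadratics. Su, Boyd and Candès [3] proved linear convergence of speed restarting in continuous time. Bao, Chen, Li and Shen [4] proved global linear convergence of gradient restarting, using a Lyapunov function with per-step factor $1-O(\mu s)$. Momentum 1 with gradient restarting is also the core of the greedy FISTA of [5]. Its guarantee in [1, Corollary 3] is again of the order of gradient descent.

Optimal complexity without knowledge of $\mu$ is available from more elaborate schemes, such as [6]. Our subject is the plain inner product test.

### 2.2 Restarting without friction

System (1) goes back to Teel, Poveda and Le [7]. On a $d$-dimensional quadratic they obtain the ratio $(1+1/\kappa)^{-1}$ per restart and the restart time bound $2\pi d/\sqrt\mu$ (see [8, Remark 3.8]). Scagliotti and Colli Franzone [8] and the report [1] obtain the ratio $\cos^2(\pi/(2\sqrt\kappa))$. These are the best earlier bounds that we know for (1). Accelerated rates for the frictionless flow are known when the run lengths are prescribed using $\mu$, through Chebyshev nodes [9] or at random [10].

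### 2.3 Ideas that we borrow

The second-order condition at a restart is used in [8, Lemma 3.6], and a close variant in [1, Theorem 3]. We combine it with a second conserved energy. Forcing a sign change from a spectral gap is a classical idea; see [11]. The time $\pi/(\sqrt\mu+\sqrt L)$ is known as the best fixed integration time of Hamiltonian Monte Carlo on Gaussians [12]. Theorem 3 is an analogue of the Kantorovich bound and of Akaike's zigzag for steepest descent [13].

## 3 Continuous Case Analysis

### 3.1 The restarted system

Translate so that the minimizer is $x^*=0$ and $f^*=0$. A *run* starts at rest from $x_0\ne0$. Put

$$F(t)=\langle\nabla f(X),\dot X\rangle=\tfrac{d}{dt}f(X),\qquad T=\inf\{t>0:F(t)>0\}.$$

Since $F'(0)=-\|\nabla f(x_0)\|^2$, the function $F$ is negative for small $t>0$. If $T<\infty$, then

$$F\le0\text{ on }[0,T],\qquad F(T)=0,\qquad F'(T)\ge0.\tag{2}$$

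We write $z_0=x_0,z_1,z_2,\dots$ for the restart points. If one of them is the minimizer, the system stays there.

Until Section 3.5, $f(x)=\frac12\langle x,Ax\rangle$, where $A$ has eigenvalues $\omega_i^2\in[\mu,L]$ and $\mu>0$. In an eigenbasis, with $e_i=\frac12\omega_i^2x_{0,i}^2$,

$$f(X(t))=\sum_ie_i\cos^2\omega_it,\qquad F(t)=-\sum_ie_i\omega_i\sin2\omega_it.\tag{3}$$

In particular $T\ge\pi/(2\sqrt L)$, so restarts do not accumulate.

### 3.2 A second energy function: what does one restart achieve?

**Theorem 1.** *On a quadratic, every run that ends satisfies $\|\nabla f(X(T))\|^2\le\frac12\|\nabla f(x_0)\|^2$.*

*Proof.* Differentiating shows that $\|AX\|^2+\langle A\dot X,\dot X\rangle$ is constant, and its initial value is $\|Ax_0\|^2$. By (2),

$$0\le F'(T)=\langle A\dot X,\dot X\rangle-\|AX\|^2=\|Ax_0\|^2-2\|AX(T)\|^2.\qquad\square$$

**Theorem 2.** *On a quadratic, every run ends, and $T<\pi/\sqrt\mu$.*

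*Proof.* Rescale time so that $\mu=1$. For $\omega>1$,

$$\int_0^\pi\sin^2t\,\sin2\omega t\,dt=-\frac{\sin^2\pi\omega}{2\omega(\omega^2-1)}\le0,$$

and the integral vanishes for $\omega=1$. Hence (3) gives $\int_0^\pi F(t)\sin^2t\,dt\ge0$. As $F$ is negative for small $t>0$, it is positive somewhere in $(0,\pi)$. $\square$

Since $2\mu f\le\|\nabla f\|^2\le2Lf$ and $f(X(t))$ is nonincreasing, we get an accelerated rate.

**Corollary 1.** *On a quadratic, $f(z_m)\le\kappa\,2^{-m}f(x_0)$ and $f(X(t))\le\kappa\,2^{-\lfloor\sqrt\mu\,t/\pi\rfloor}f(x_0)$.*

*Remark.* One run may hardly lower $f$. Take $\omega=(1,\sqrt\kappa)$ and $e=(1,5/\kappa)$ with $\kappa$ large. Then $F(3\pi/(4\sqrt\kappa))>0$, so $f(X(T))/f(x_0)=1-O(1/\kappa)$. Such a run still halves the squared gradient, which is why it cannot be repeated indefinitely.

### 3.3 The exact ratio per restart in the quadratic case

Let $\rho(\kappa)$ be the supremum of $\limsup_m f(z_m)^{1/m}$ over all dimensions, all quadratics with spectrum in $[\mu,L]$, and all starting points.

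**Theorem 3.** *We have*

$$\rho(\kappa)=\begin{cases}\cos^2\dfrac{\pi}{1+\sqrt\kappa},&1\le\kappa\le9,\\[2mm] \dfrac12,&\kappa\ge9.\end{cases}$$

*For $\kappa\le9$, every single run satisfies $f(X(T))\le\rho(\kappa)f(x_0)$.*

*Proof.* Let $\mu=1$, $r=\sqrt\kappa$ and $\tau=\pi/(1+r)$. For $r=1$, the first run ends at the minimizer.

*Lower bound.* For $1<r<3$, take $\omega=(1,r)$ and $e_1=re_2$. Then

$$F(t)=-2e_1\sin((1+r)t)\cos((r-1)t).$$

The cosine is positive on $[0,\tau]$, so $T=\tau$. Since $\cos^2r\tau=\cos^2\tau$, both $e_i$ are multiplied by $\cos^2\tau$, and the same run repeats forever. For $\kappa\ge9$, use these examples with frequency ratio increasing to $3$.

*Upper bound.* Corollary 1 covers $\kappa\ge9$, so let $1<r\le3$. Each $\omega_i\tau$ lies in $[\tau,\pi-\tau]$, so $f(X(\tau))\le\cos^2\tau\,f(x_0)$ along the unrestarted solution. It suffices to show $f(X(T))\le f(X(\tau))$.

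This is clear if $T\ge\tau$. If $T=\pi/(2r)$, then $F(T)=0$ forces all the energy to have frequency $r$, so $X(T)=0$. In the remaining case, fix $t$ with $\pi/(2r)<T<t\le\tau$, and put

$$R(\omega)=\frac{\sin2\omega t}{\sin2\omega T}.$$

Since $\pi<2rT<2rt\le3\pi/2$, we have $R(r)>0$. We claim that

$$\sin2\omega t\le R(r)\sin2\omega T\qquad(1\le\omega\le r).\tag{4}$$

By (3), this gives $F(t)\ge R(r)F(T)=0$ for all $t\in(T,\tau]$, which finishes the proof.

If $2\omega T\le\pi\le2\omega t$, then (4) follows from the signs. In the other two cases, $2\omega T>\pi$ and $2\omega t<\pi$, the function $R$ is positive and decreasing. Indeed,

$$\omega R'(\omega)/R(\omega)=2\omega t\cot2\omega t-2\omega T\cot2\omega T,$$

and $x\cot x$ decreases on each of $(0,\pi)$ and $(\pi,2\pi)$.

If $2\omega T>\pi$, then $R(\omega)\ge R(r)$. Multiplying by $\sin2\omega T<0$ gives (4).

If $2\omega t<\pi$, then $R(\omega)\le R(1)$, so we need $R(1)\le R(r)$. This holds if $|\sin rx|/\sin x$ is nondecreasing on $(\pi/r,2\tau]$. Its logarithmic derivative is $r\cot(rx-\pi)-\cot x$. Because $r\le3$, on this interval we have $0<rx-\pi\le\min(\pi/2,x)$ and $x<\pi$. Thus $\cot(rx-\pi)\ge\max(0,\cot x)$, and the derivative is nonnegative. $\square$

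### 3.4 How long can the runs be?

In one dimension $T=\pi/(2\sqrt\mu)$. In high dimension a run can last almost twice as long, and the exponent $(\ln2)/\pi$ of Corollary 1 is within a factor $4/3$ of the best possible.

**Theorem 4.** *Let $\mu$ be the smallest eigenvalue of $A$.*

(a) *The supremum of $T\sqrt\mu$ over all quadratics and starting points is $\pi$.*

(b) *For every $\gamma>\frac{4\ln2}{3\pi}$, there are a quadratic, a starting point and $c>0$ such that $f(X(t))\ge ce^{-\gamma\sqrt\mu\,t}$ for all $t$.*

*Proof.* Fix $\beta\in(0,\pi)$ and $\nu\in(0,\frac12)$, and put $p=1-\nu$. The numbers $a_k^\pm=\frac12p^{k-1}\big(k\pm(\nu k-1)\big)$ are positive for $k\ge1$. Let

$$H(t)=\sum_{k\ge1}\big[a_k^+\sin((2\pi k+\beta)t)+a_k^-\sin((2\pi k-\beta)t)\big].$$

With $x=2\pi t$, this equals

$$\cos\beta t\sum_k kp^{k-1}\sin kx+\sin\beta t\sum_k(\nu k-1)p^{k-1}\cos kx.$$

Put $y=1-\cos x$. Summing the geometric series gives

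$$(\nu^2+2py)^2H(t)=2py^2\sin\beta t+\nu\big[(1+p)\cos\beta t\,\sin x-p(3+p)\,y\sin\beta t\big].\tag{5}$$

For all small $\eta>0$, independently of $\nu$, the bracket is positive on $(0,\eta]$. If $\beta>\pi/2$, it is also positive on $[1-\eta,1)$. The first term is nonnegative on $[0,1]$, and it dominates on $[\eta,1-\eta]$ when $\nu$ is small.

So for small $\nu$ we have $H'(0)>0$ and $H>0$ on $(0,1-\eta]$. If $\beta>\pi/2$, then moreover $H>0$ on $(0,1)$, $H(1)=0$ and $H'(1)<0$.

The series converges in $C^1$. Truncate it far out, and change $a_1^+$ slightly so that the value at $t=1$ remains $0$. The properties just listed are preserved. Choose the frequencies $\omega=\pi k\pm\beta/2$, with energies given by $e\,\omega=a_k^\pm$. By (3), $-F$ is the truncated series, and $\sqrt\mu=\pi-\beta/2$.

Now $T\ge1-\eta$. Letting $\beta\to0$ and then $\eta\to0$, and using Theorem 2, proves (a).

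If $\beta>\pi/2$, then $T=1$, and every $e_i$ is multiplied by $\cos^2(\beta/2)$. The run therefore repeats forever. Its exponent, divided by $\sqrt\mu$, is

$$\frac{-\ln\cos^2(\beta/2)}{\pi-\beta/2}\longrightarrow\frac{4\ln2}{3\pi}\qquad(\beta\downarrow\pi/2).$$

This proves (b). $\square$

### 3.5 The nearly quadratic case

From now on, $C$ and the constants in $O(\cdot)$ are absolute. In particular they do not depend on $d$, $\mu$, $L$ or the step size.

**Assumption $(\mathrm Q_\delta)$**, for $\delta\le1/4$. *The function $f$ is convex with minimizer $x^*$. It is $C^2$ on the ball $\mathcal B$ with center $x^*$ and radius $5\sqrt{(f(x_0)-f^*)/\mu}$, and*

$$A:=\nabla^2f(x^*)\succeq\mu I,\qquad\|\nabla^2f(x)-A\|\le\delta\mu\quad(x\in\mathcal B).$$

On $\mathcal B$ we have $f-f^*\ge\frac38\mu\|x-x^*\|^2$. By convexity, the set $\{f\le f(x_0)\}$ therefore lies in the concentric ball with one third of the radius. The assumption remains valid at all later restart points.

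If the Hessian is $M$-Lipschitz and $A\succeq\mu I$, then $(\mathrm Q_\delta)$ holds once

$$f(x_0)-f^*\le\frac{\delta^2\mu^3}{25M^2}.$$

This is the scale of the usual region of quadratic convergence of Newton's method, and it does not involve $L$.

**Theorem 5.** *There is an absolute $\delta_0>0$ such that, under $(\mathrm Q_\delta)$ with $\delta\le\delta_0$, every run satisfies*

$$T\le C/\sqrt\mu,\qquad\|\nabla f(X(T))\|^2\le\big(\tfrac12+C\delta\big)\|\nabla f(x_0)\|^2.$$

*Proof.* Let $\mu=1$ and $R=\|x_0\|$. Suppose $F\le0$ on $[0,P]$, where $P\ge1$ and $\delta P\le\frac12$.

We have $\|\nabla f(X)-AX\|\le\delta\|X\|$. By Duhamel's formula, $X$ differs from $\cos(tA^{1/2})x_0$ by at most $\delta P\max\|X\|$. Hence $\|X\|\le2R$, and $D=\|X\|^2$ satisfies

$$D=\tfrac12R^2+\tfrac12\sum_ix_{0,i}^2\cos2\omega_it+O(\delta PR^2).\tag{6}$$

Conservation of $f(X)+\frac12\|\dot X\|^2$ gives

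$$D''=2\|\dot X\|^2-2\langle X,\nabla f(X)\rangle=4f(x_0)-8f(X)+O(\delta R^2).$$

Let $\Phi(t)=t^2(1-t/P)^3$. Integrating by parts once,

$$\int_0^P\Phi'D''=8\int_0^P\Phi F+O(\delta P^2R^2)\le C\delta P^2R^2.$$

Integrating by parts twice instead, the same integral equals $2R^2+\int_0^P\Phi'''D$. We have $\int_0^P\Phi'''=-2$, and both the supremum and the total variation of $\Phi'''$ are $O(1/P)$. Since $\omega_i\ge1$, formula (6) gives

$$\int_0^P\Phi'D''=R^2\big(1+O(1/P)+O(\delta P)\big).$$

These two estimates conflict if $P$ is a large absolute constant and $\delta$ is small enough. Thus $T\le C$.

For the second claim, put $v=\dot X$, so that $\ddot v=-\nabla^2f(X)v$. The energy $E=\|\dot v\|^2+\langle Av,v\rangle$ satisfies $E'\le2\delta\|v\|\|\dot v\|\le\delta E$. At time $T$, (2) gives $\|\dot v\|^2\le(1+\delta)\langle Av,v\rangle$. Therefore

$$\|\nabla f(X(T))\|^2\le\frac{1+\delta}{2+\delta}\,e^{\delta T}\|\nabla f(x_0)\|^2.\qquad\square$$

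## 4 Discrete Case Analysis

We consider Algorithm 2 of [1], with step size $0<s\le1/L$. Here $G_s$ is the proximal gradient, which is $\nabla f$ for smooth $f$.

> **Algorithm 1** (momentum 1 with gradient restarting [1]). Set $x_{-1}=y_0=x_0$. For $k=0,1,\dots$:
>
> - If $\langle G_s(y_k),x_k-x_{k-1}\rangle>0$, restart: $x_{k+1}=y_{k+1}=x_k-sG_s(x_k)$.
> - Otherwise, $x_{k+1}=y_k-sG_s(y_k)$ and $y_{k+1}=2x_{k+1}-x_k$.

In this section $f$ is convex and $L$-smooth, with $x^*=0$ and $f^*=0$. For $x^+=x-s\nabla f(x)$, cocoercivity gives

$$\langle\nabla f(x^+),\nabla f(x)\rangle\ge\|\nabla f(x^+)\|^2.$$

So a gradient step does not increase $\|\nabla f\|$, and the test cannot fire directly after a restart. Each restart is therefore a fresh start, and we may study one *cycle*, numbered from $0$. Put

$$v_k=x_k-x_{k-1},\qquad g_k=s\nabla f(y_k),\qquad F_k=\langle g_k,v_k\rangle.$$

Let $K$ be the first index with $F_K>0$. The cycle has $K+1$ iterations and ends at $x_K^+$. For $k<K$ we have $v_{k+1}=v_k-g_k$. As in the proof of [1, Theorem 4], this identity, convexity and the descent lemma give

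$$\|v_{k+1}\|^2\ge\|v_k\|^2+\|g_k\|^2,\qquad2s\big(f(x_k)-f(x_{k+1})\big)\ge\|g_k\|^2.\tag{7}$$

### 4.1 The quadratic case

Let $S=sA$ and $q=\mu s$. Write an eigenvalue of $S$ as $\sigma^2$, where $\sigma=\sin\theta$, $c=\cos\theta$ and $0<\theta\le\pi/2$. In this eigendirection the unrestarted iteration is $x_{k+1}=c^2(2x_k-x_{k-1})$. Its solution is

$$x_k=c^k\cos k\theta\;x_0,\qquad\sigma v_k=-c^{k-1}\sin k\theta\;g_0,\qquad g_{k-1}=c^{k-2}\cos k\theta\;g_0,\tag{8}$$

where $g_0=\sigma^2x_0$. The second formula is for $k\ge1$, the third is for $k\ge2$, and $0^0=1$.

The following lemma replaces the energy of Theorem 1. Define

$$Q(g,v)=2\|(I-S)g\|^2+\langle Sv,v\rangle-\langle Sg,v\rangle-\|g\|^2.$$

**Lemma 1.** *On a quadratic, the unrestarted iteration satisfies $Q(g_{k-1},v_k)\le\|g_0\|^2$ for all $k\ge1$.*

*Proof.* Work in one eigendirection with $g_0=1$. For $k=1$, we have $v_1=-1$ and $Q=1-2c^2\sigma^2$. For $k\ge2$, (8) gives

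$$Q=c^{2k-4}\big[(2c^4-1)\cos^2k\theta+c^2\sin^2k\theta+c\sigma\sin k\theta\cos k\theta\big].$$

We have $c\sin k\theta=\sin(k-1)\theta+\sigma\cos k\theta$ and $|\sin(k-1)\theta|\le(k-1)\sigma$. So the last term in the bracket is at most $(k-1)\sigma^2+\sigma^2\cos^2k\theta$. Since $2c^4-1+\sigma^2\le c^2$, the bracket is at most $c^2+(k-1)\sigma^2$. Thus

$$Q\le(1-\sigma^2)^{k-2}\big(1+(k-2)\sigma^2\big)\le1.\qquad\square$$

**Theorem 6.** *On a quadratic with spectrum in $[\mu,L]$, every cycle from a nonoptimal point has at most $\pi/\sqrt{\mu s}$ iterations and at least halves $\|\nabla f\|^2$.*

*Proof.* Let $N=\lfloor\pi/\sqrt q\rfloor+1\ge4$ and $a=\pi/N$. Every angle $\theta$ satisfies $\theta\ge\sigma\ge\sqrt q>a$. Summing trigonometric progressions gives

$$\sum_{k=1}^{N-1}\sin(2ka)\sin^2k\theta=\frac{\sin2a\,\sin^2N\theta}{4(\sin^2\theta-\sin^2a)}\ge0.$$

The weight $\sin(2ka)$ changes from positive to negative at $k=N/2$. Hence $c^{2k-2}\sin(2ka)\ge c^{N-2}\sin(2ka)$ for $1\le k<N$. By (8), the unrestarted iteration satisfies

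$$0\le\sum_{k=1}^{N-1}\sin(2ka)\|v_k\|^2=\sum_{1\le k<N/2}\sin(2ka)\big(\|v_k\|^2-\|v_{N-k}\|^2\big).\tag{9}$$

Suppose $F_1,\dots,F_{N-2}\le0$. By (7), no term on the right is positive, and

$$\|v_{N-1}\|^2-\|v_1\|^2\ge\|g_1\|^2+\|g_2\|^2.$$

This last quantity is positive, because $\cos2\theta$ and $\cos\theta\cos3\theta$ have no common zero. That contradicts (9). Hence $K+1\le N-1\le\pi/\sqrt q$.

Next, for any $f$ and $1\le k\le K$,

$$y_k-y_{k-1}=v_k-g_{k-1},\qquad F_k-F_{k-1}=\langle g_k-g_{k-1},v_k\rangle-\|g_{k-1}\|^2.\tag{10}$$

On a quadratic, $g_k-g_{k-1}=S(v_k-g_{k-1})$ and $s\nabla f(x_k)=(I-S)g_{k-1}$. Therefore

$$2\|s\nabla f(x_K)\|^2+F_K-F_{K-1}=Q(g_{K-1},v_K).\tag{11}$$

Since $F_K>0\ge F_{K-1}$, Lemma 1 gives $\|\nabla f(x_K)\|^2\le\frac12\|\nabla f(x_0)\|^2$. The last gradient step preserves this bound. $\square$

**Corollary 2.** *On such a quadratic, Algorithm 1 with $s=1/L$ reaches $\|\nabla f(x)\|^2\le\epsilon\|\nabla f(x_0)\|^2$ within $\lceil\log_2(1/\epsilon)\rceil$ restarts and $\pi\sqrt\kappa\,\lceil\log_2(1/\epsilon)\rceil$ iterations.*

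### 4.2 The nearly quadratic case

**Theorem 7.** *There is an absolute $\delta_0>0$ with the following property. Let $f$ be convex and $L$-smooth, and assume $(\mathrm Q_\delta)$ with $\delta\le\delta_0$. Then every cycle from a nonoptimal point has at most $C/\sqrt{\mu s}$ iterations and multiplies $\|\nabla f\|^2$ by at most $\frac12+C\delta$.*

*Proof.* Let $S=sA$, so that $qI\preceq S\preceq I$. Up to index $K$, the points $x_k$ lie in $\{f\le f(x_0)\}$. Hence $y_k=2x_k-x_{k-1}\in\mathcal B$.

To bound the length, suppose $F_k\le0$ for all $k\le N$, where $N\ge2$ and $\eta:=\delta qN^2\le\frac16$. Put $R=\|x_0\|$.

*Step 1: a monotone quantity.* Define $\Lambda_k=\|v_k\|^2-2sf(x_{k-1})$. By (7), $\Lambda_{k+1}-\Lambda_k\ge\|g_{k-1}\|^2$ for $1\le k\le N$. Let

$$\Phi(t)=t(t+1)(1-t/N)_+^3\quad(t\ge-1),\qquad\phi_k=\Phi(k)-\Phi(k-1).$$

Then $\phi_0=0$, $\phi_1=\Phi(1)\ge\frac14$, and $\phi_k=0$ for $k>N$. Also $|\phi_k|\le Ck$ and $|\phi_{k+1}-\phi_k|\le C$. Summation by parts gives

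$$\sum_{k=1}^N\phi_k\Lambda_k+\phi_1\|g_0\|^2\le0.\tag{12}$$

*Step 2: the same expression for the quadratic model.* Let bars denote the unrestarted iteration for $\frac12\langle x,Ax\rangle$ from the same $x_0$. Consider one eigendirection with $x_0=1$, and put $\zeta=ce^{i\theta}$. By (8),

$$\bar\Lambda_k=\sigma^2c^{2k-2}\big(\sin^2k\theta-\cos^2(k-1)\theta\big)=-\sigma^2\operatorname{Re}\zeta^{2k-1}.$$

Let $\psi_k=\phi_{k+1}-2\phi_k+\phi_{k-1}$. Sum by parts twice and use $1-\zeta=-i\sigma e^{i\theta}$. This gives

$$\sum_{k\ge1}\phi_k\bar\Lambda_k=\operatorname{Re}\Big[\frac{ce^{-i\theta}}{(1+\zeta)^2}\Big(\phi_1+\sum_{k\ge1}\psi_k\zeta^{2k}\Big)\Big].$$

The $\psi_k$ are third differences of $\Phi$, and $\Phi'''$ has total variation $O(1/N)$. Moreover $|1+\zeta|\ge1$ and $|1-\zeta^2|\ge\sigma\ge\sqrt q$. By Abel summation, the terms involving $\psi_k$ contribute $O(1/(N\sqrt q))$.

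With $u=c^2$, we have $\bar g_0^2=(1-u)^2$ and

$$\operatorname{Re}\frac{ce^{-i\theta}}{(1+\zeta)^2}+(1-u)^2=\frac{u(4u^2+u-1)}{(1+3u)^2}+(1-u)^2\ge\frac1{64}.$$

Indeed, for $u\ge\frac12$ the fraction is at least $\frac1{64}$. For $u\le\frac12$ it is at least $-\frac1{12}$, while $(1-u)^2\ge\frac14$. Summing over eigendirections,

$$\sum_{k=1}^N\phi_k\bar\Lambda_k+\phi_1\|\bar g_0\|^2\ge\Big(\frac1{256}-\frac C{N\sqrt q}\Big)R^2.\tag{13}$$

*Step 3: comparison.* Put $\xi_k=x_k-\bar x_k$, $b_k=g_k-Sy_k$ and $b=\max_{k<N}\|b_k\|$. Then

$$\xi_k=-\sum_{j<k}\Gamma_{k-j}b_j,$$

where $\Gamma_m$ acts in an eigendirection as $c^{m-1}\sin(m\theta)/\sigma$. These multipliers satisfy $|\Gamma_m|\le m$, $|\sigma\Gamma_m|\le1$ and $|\Gamma_m-\Gamma_{m-1}|\le1$. So for $k\le N$,

$$\|\xi_k\|\le N^2b,\qquad\|S^{1/2}\xi_k\|\le Nb,\qquad\|\xi_k-\xi_{k-1}\|\le Nb.$$

We also have $b\le3\delta q\max_{k\le N}\|x_k\|$ and $\|\bar x_k\|\le R$. As $\eta\le\frac16$, it follows that $\|x_k\|\le2R$ and $N^2b\le6\eta R$.

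Replacing $2sf(x_{k-1})$ by $\langle Sx_{k-1},x_{k-1}\rangle$, and $g_0$ by $\bar g_0$, changes the left side of (12) by $O(\eta R^2)$. Now expand in $\xi$. The terms quadratic in $\xi$ total $O(N^4b^2)=O(\eta^2R^2)$.

For the linear terms, sum by parts and use $\bar v_{k+1}+S\bar x_k=\bar v_k-S\bar v_k$. They equal

$$2\sum_{k=1}^N\big\langle(\phi_k-\phi_{k+1})\bar v_k+\phi_{k+1}S\bar v_k,\ \xi_k\big\rangle.$$

By (8), $\|S^{-1/2}\bar v_k\|\le R$ and

$$\|S^{1/2}\bar v_k\|\le R\max_\theta\sigma^2c^{k-1}\le\frac{2R}{k+1}.$$

Each summand is thus $O(RNb)$, and their sum is $O(\eta R^2)$. Combining (12) and (13),

$$\frac1{256}\le\frac C{N\sqrt q}+C\delta qN^2.$$

This fails for $N=\lceil C_1/\sqrt q\,\rceil$, if $C_1$ is a large absolute constant and $\delta_0$ is small enough. The length bound follows.

*Step 4: contraction.* Put $w_k=(g_{k-1},S^{1/2}v_k)$ and $d_k=g_k-g_{k-1}-S(v_k-g_{k-1})$. By (10), for $k\le K$,

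$$\|d_k\|\le\delta q\|v_k-g_{k-1}\|\le\delta\sqrt{2q}\,\|w_k\|.$$

For $k<K$ we have $w_{k+1}=Bw_k+(d_k,-S^{1/2}d_k)$. In each eigendirection,

$$B=\begin{pmatrix}1&0\\0&c\end{pmatrix}\begin{pmatrix}c&\sigma\\-\sigma&c\end{pmatrix}\begin{pmatrix}c&0\\0&1\end{pmatrix},$$

so $\|B\|\le1$. Since $K\le C/\sqrt q$, for $k\le K$ we get

$$\|w_k-B^{k-1}w_1\|\le\big((1+2\delta\sqrt q)^{k}-1\big)\|w_1\|\le C\delta\|g_0\|.\tag{14}$$

The sequence $B^{k-1}w_1$ is the quadratic iteration with the same $g_0$. Also, $Q$ is a quadratic form in $w$ with absolutely bounded norm. Lemma 1 therefore gives $Q(g_{K-1},v_K)\le(1+C\delta)\|g_0\|^2$.

Finally,

$$|\langle d_K,v_K\rangle|\le\sqrt2\,\delta\|w_K\|^2,\qquad\|s\nabla f(x_K)-(I-S)g_{K-1}\|\le\delta q\|g_{K-1}\|.$$

So (11) holds up to an error $O(\delta\|g_0\|^2)$, and we conclude as in Theorem 6. $\square$

## 5 Consequences for the Test Problems

We run no new experiments. Instead we give a guarantee for problems of the kind tested in [1].

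Let $f=\ell+h$, where $\ell$ is convex, $C^2$ and $L$-smooth. Let $h$ be $0$, or $\lambda\|x\|_1$ with $\lambda>0$, or the indicator of $\{x\ge0\}$. Suppose $f$ has a unique minimizer $x^*$. Let $J$ be its support, or the set of all indices if $h=0$. We call the problem *nondegenerate* if:

1. The block $\nabla^2_{JJ}\ell(x^*)$ is at least $\mu I$ for some $\mu>0$.
2. For $i\notin J$, we have $|\partial_i\ell(x^*)|<\lambda$ in the $\ell_1$ case, and $\partial_i\ell(x^*)>0$ in the constrained case.

**Corollary 3.** *On a nondegenerate problem, from any feasible start and with $0<s\le1/L$, Algorithm 1 either reaches $x^*$ or restarts infinitely often. In the latter case its cycles eventually have at most $\pi/\sqrt{\mu s}$ iterations, and*

$$\liminf_{k\to\infty}\frac{-\ln(f(x_k)-f^*)}{k}\ge\frac{\ln2}{\pi}\sqrt{\mu s}.$$

*Proof.* Let $p_k\in\{x_k,y_k\}$ be the point from which step $k$ is taken. The proximal gradient inequality [1, Lemma 4] and the restart test give

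$$f(x_{k+1})\le f(x_k)-\tfrac s2\|G_s(p_k)\|^2.$$

Thus $G_s(p_k)\to0$. The sublevel sets are compact, and $x^*$ is the only zero of $G_s$. Hence $x_k$ and $y_k$ tend to $x^*$.

We now use the usual identification argument (see [14]). By condition 2, a proximal step from a point near $x^*$ vanishes off $J$, and in the nonsmooth cases it has the signs of $x^*$ on $J$. So the algorithm eventually coincides with Algorithm 1 for a convex $L$-smooth $C^2$ function on $\mathbb R^J$. That function is the restriction of $\ell$ plus a linear term.

If restarts ceased, then $\|v_k\|$ would be eventually nondecreasing by (7). It also tends to $0$, so the iterates would equal $x^*$ from some point on. Otherwise Theorem 7 applies to late cycles, with $\delta\to0$.

Let $N=\lfloor\pi/\sqrt q\rfloor+1$. By Theorem 6 and compactness of the unit sphere, the quadratic model satisfies

$$\max_{k\le N-2}\bar F_k\ge\alpha\|g_0\|^2$$

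for some $\alpha>0$ independent of $g_0$. For $k\le K$, estimate (14) and the bound on $d_k$ give $F_k=\bar F_k+O(\delta/\sqrt q)\|g_0\|^2$. Hence $K\le N-2$ once $\delta$ is small.

Each late cycle therefore has at most $\pi/\sqrt q$ iterations and multiplies the squared gradient on $\mathbb R^J$ by at most $\frac12+o(1)$. Local strong convexity and the monotonicity of $f(x_k)$ give the rate. $\square$

This covers nondegenerate instances of LASSO, nonnegative least squares, and logistic regression with or without an $\ell_1$ penalty. For the first two, the reduced problem is exactly quadratic, so Theorem 6 applies to every cycle that starts after the support is identified. The log-sum-exp instance of [1] has a singular Hessian and is not covered.

## 6 Conclusion

The ratio $1-\Theta(1/\kappa)$ describes the worst single run of the frictionless system on a quadratic, but not the worst sequence of runs. The asymptotic ratio per restart saturates at $1/2$ when $\kappa=9$, and no run lasts as long as $\pi/\sqrt\mu$. The discrete algorithm also halves the squared gradient in each cycle, and its cycles have at most $\pi/\sqrt{\mu s}$ iterations. Near a nondegenerate minimizer, this settles the finite restart time question of [1] and improves its convergence exponent from order $\mu s$ to order $\sqrt{\mu s}$.

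Two gaps remain. On quadratics in continuous time, we have only placed the worst exponent per unit time between $\frac{\ln2}{\pi}\sqrt\mu$ and $\frac{4\ln2}{3\pi}\sqrt\mu$. Also, our results for nonquadratic functions are local or asymptotic, and we do not determine whether (1) restarts in finite time far from the minimizer.
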